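# Backpropagation-Based Explanations See One Taylor Expansion per Forward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance propagation explains a neural network by passing messages through its layers, in the hope that access to the weights reveals more than a Taylor expansion of the output does. We prove that this access yields no additional guarantee about the function the network computes. Consider any method that uses $P$ forward passes on ReLU networks, with tame rules and with any number of backward passes that does not grow with the widths of the upper layers. Then there are $P$ adaptively chosen root points such that functions with the same first-order Taylor expansions at these points have exact implementations that receive identical explanations. The number $P$ is optimal, and a corresponding simulation holds for randomized methods. As a consequence, we determine the exact cost of the standard attribution axioms. With $d$ features, conserving relevance while ignoring unused features takes $\lceil\log_2 d\rceil+2$ forward passes. Adding linearity raises this to $d+1$, and adding symmetry raises it to $2^d$. The proof rests on a query-to-communication lifting theorem for protocols that exchange real numbers.

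## 1 Introduction

Many popular saliency methods are modified backpropagation algorithms. They evaluate the network and then move relevance from the output to the input, one layer at a time. Such methods are cheap and can inspect every weight. This suggests that they can capture behavior that the gradient misses.

The Deep Taylor Decomposition (DTD; Montavon et al., 2017) was meant to justify this idea for Layer-wise Relevance Propagation (LRP; Bach et al., 2015). It replaces one Taylor expansion of the network by many expansions of its layers. Sixt & Landgraf (2022) showed that the justification fails. Locally constant root points lead back to gradient×input, and input-dependent root points leave the explanation under-constrained. They also noted that DTD has no axiomatic characterization, and they saw no way to repair it.

Their analysis concerns one way of deriving rules, and a better rule might avoid its problems. We therefore ask: *Can any propagation rule guarantee more about the network's function than a few ordinary Taylor expansions do?*

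Section 3 defines propagation methods by the amount of information that crosses a layer. Section 4 answers the question in the negative: **(C1)** a method with $P$ forward passes can guarantee only what Taylor expansions at $P$ root points guarantee; **(C2)** a method that uses just the ordinary forward pass either depends on the implementation or is a function of the output and its gradient; **(C3)** randomized methods obey the same bound.

Section 5 applies these results: **(C4)** every method with few passes can miss the only feature that a function uses; **(C5)** we find the exact number of passes that the standard axioms require; **(C6)** no propagation method has a better worst-case rate for Shapley values than sampling.

## 2 Related Work

Most negative results concern particular rules. Some LRP rules equal gradient×input (Ancona et al., 2018), and rules with positive propagation matrices become insensitive to the later layers (Sixt et al., 2020). Sundararajan et al. (2017) and Rao et al. (2023) constructed equivalent networks on which specific rules disagree. New foundations for LRP continue to appear, based on games (Zimmermann et al., 2026) or optimal transport (Gibaru & Nyiri, 2026). Our results do not depend on how a rule is derived.

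Bilodeau et al. (2024) showed that complete and linear attributions can be uninformative about counterfactual behavior. They assume axioms and place no bound on the cost, whereas we bound the cost and assume no axioms. Hesse et al. (2021) obtained the axioms of Integrated Gradients in one pass for bias-free networks. Theorem 3 shows that some such restriction is necessary.

Our proof follows the lifting paradigm of Raz & McKenzie (1999) and Göös et al. (2017), which turns a communication protocol into a decision tree. Roughgarden & Weinstein (2016) applied it to a composition of two continuous maps, with messages measured in bits. Charging one query per equation resembles the argument of Beame & Koroth (2022) for parity messages. Lower bounds for real-valued messages go back to Abelson (1980); see also Grigoriev (2008) and Blanc et al. (2026). The lifting theorem of de Rezende et al. (2016) for "real communication" concerns a different model, in which the parties learn only the outcomes of comparisons. We know of no earlier lifting theorem for tame real messages. The shifted grids in our construction are a classical device from the theory of Kolmogorov superpositions (Ostrand, 1965).

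## 3 Background

### 3.1 Networks and Root Points

Inputs lie in $X=[0,1]^d$, and all norms and balls refer to the maximum norm. A *network* $F$ is a layered ReLU network with real weights and biases and an affine output. It computes a continuous piecewise linear function $f:X\to\mathbb R$. One function has many implementations.

The *Taylor expansion* of $f$ at $\tilde x$ consists of $f(\tilde x)$ and the one-sided directional derivatives at $\tilde x$. Where $f$ is differentiable, this is its value and gradient. Two piecewise linear functions have the same expansion at $\tilde x$ exactly when they agree near $\tilde x$.

Even ordinary backpropagation can misbehave when a neuron sits on its hinge. Our results do not exploit this. Call a network *hinge-free at $y$* if the output of every neuron is affine near $y$. Fix a finite set $Y\subset(0,1)^d$, possibly empty, and let $\mathcal G$ be the set of functions computed by networks that are hinge-free on $Y$.

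**Definition 1 (Root strategy).** A *root strategy of length $P$* assigns points $\tilde x_1(f),\dots,\tilde x_P(f)\in X$ to each $f\in\mathcal G$, subject to one condition: if $g$ has the same expansions as $f$ at $\tilde x_1(f),\dots,\tilde x_{t-1}(f)$, then $\tilde x_t(g)=\tilde x_t(f)$. We write $f\sim g$ if the expansions agree at all $P$ points. This is an equivalence relation.

### 3.2 Propagation Methods

A set or function is *tame* if it is definable, with real constants, in a fixed o-minimal expansion of the real field. Every finite program built from arithmetic, roots and comparisons is tame, and in fact semialgebraic. One may also allow $\exp$ and $\log$ (Wilkie, 1996). Exact minimization over a tame set preserves tameness.

An explanation method $M$ maps networks to $\mathbb R^e$, for some fixed $e\ge1$. The explained input and any baseline are fixed and regarded as part of $M$.

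**Definition 2 ($P$-pass method).** Cut a network at a hidden layer of width $w$. The *lower party* holds the parameters up to and including this layer, and the *upper party* holds the rest. We call $M$ a *$P$-pass method* if there is a constant $\kappa$ such that, for every architecture and every cut, the parties can compute $M$ by exchanging real numbers in a fixed order as follows.

1. The lower party sends at most $Pw+\kappa$ numbers. These numbers and the final explanation are tame functions of its parameters and the earlier messages.
2. The upper party sends arbitrary functions of its parameters and the earlier messages. Their number is bounded in terms of the network's depth and the widths of the layers up to the cut.

The rules may depend on the entire architecture. A *randomized* $P$-pass method draws one of countably many $P$-pass methods that share the same bounds on the messages.

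**Remark 1 (Which methods are covered?).** Gradient×input, Guided Backpropagation, the LRP rules $0,\varepsilon,\gamma,\alpha\beta$, their composites and the train-free DTD all have $P=1$. Activations go up and relevances come down. DeepLIFT with the rescale rule (Shrikumar et al., 2017) has $P=2$. The upward messages need not be activations: they may also be bounds, moments or statistics of the weights. The downward messages may contain whole Jacobians or higher derivative tensors.

**Remark 2 (Why these restrictions?).** Without tameness, the lower party could interleave the digits of all its weights in one number. Without a bound in item 2, the upper party could send all its weights. In either case the layer structure would impose no constraint.

## 4 Analysis of Propagation Methods

All results are proven in Appendix A. The idea is to implement $f$ so that its local behavior is spread over almost all neurons of one wide layer. Learning about $f$ at one more place then costs almost a whole forward pass.

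### 4.1 Each Forward Pass Is Worth One Root Point

**Theorem 1 (C1).** *For every $P$-pass method $M$ there is a root strategy of length $P$ with the following property. Any finitely many functions $f_1\sim\dots\sim f_s$ in $\mathcal G$ are computed exactly by networks $F_1,\dots,F_s$ such that*
$$M(F_1)=\dots=M(F_s).$$
*These networks are hinge-free on $Y$ and differ only in the weights of a single layer.*

The bound cannot be lowered, because $P$ passes can report the values of $f$ at $P$ points. It does not depend on the input dimension, the depth or the number of backward passes.

A *guarantee* assigns to each function $f$ a compact set $G(f)\subset\mathbb R^e$ of acceptable explanations. An error bound relative to any notion of ground truth is an example.

**Corollary 1.** *Suppose that a $P$-pass method satisfies $M(F)\in G(f)$ for every network that is hinge-free on $Y$. Then the same guarantee is met on $\mathcal G$ by a black-box method that sees only the Taylor expansions of $f$ at $P$ adaptively chosen root points. If $M$ is implementation invariant on these networks, it is itself such a method.*

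### 4.2 One Ordinary Forward Pass Guarantees Nothing Beyond the Gradient

**Corollary 2 (C2).** *Let $M$ be a $P$-pass method whose upward messages include the activations at distinct points $y_1,\dots,y_P$. Then any finitely many functions in $\mathcal G$ that agree near these points have implementations, hinge-free on $Y$, with identical explanations.*

*In particular, let $P=1$ and let $y_1=x^*$ be an interior point. If $M$ is implementation invariant on the networks that are hinge-free at $x^*$, then on these networks*
$$M(F)=\Psi\big(f(x^*),\nabla f(x^*)\big)$$
*for some function $\Psi$.*

The collapse to the gradient that Sixt & Landgraf found for locally constant roots is thus forced for every invariant rule. Combining several one-pass methods does not help, since they share their forward pass. The first statement also applies to a whole test set of $P$ inputs at once.

### 4.3 Randomization Does Not Help

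A *$(P,r)$-local algorithm* adaptively chooses $P$ balls of radius $r$ and sees $f$ only on these balls.

**Theorem 2 (C3).** *Let $\mathcal F\subset\mathcal G$ be finite, and let $r,\varepsilon>0$.*

*(a) For every $P$-pass method $M$ there is a deterministic $(P,r)$-local algorithm $A$ such that each $f\in\mathcal F$ has an implementation $F$ with $M(F)=A(f)$.*

*(b) Let $M$ be a randomized $P$-pass method with semialgebraic lower rules and Borel upper rules. There is a randomized $(P,r)$-local algorithm $A$ such that each $f\in\mathcal F$ has a random implementation $F$ for which $M(F)$ and $A(f)$ are within $\varepsilon$ in total variation. The network $F$ is independent of the randomness of $M$.*

*In both parts the implementations are exact, are hinge-free on $Y$, and differ only in the weights of a single layer.*

**Remark 3 (Scope).** These are worst-case statements over implementations, and the networks we construct are very large. They rule out guarantees that hold for all ReLU networks. They do not show that a rule fails on a given trained network. We count the queries of the black-box method and do not bound its running time. Finally, an expansion at a kink of $f$ can contain much more than one gradient. The applications below are unaffected by this.

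## 5 The Cost of the Attribution Axioms

Fix a baseline $x^0=(\alpha,\dots,\alpha)$ and an input $x^*=(\beta,\dots,\beta)$ with $0<\alpha<\beta<1$. Explanations are now relevance vectors $R\in\mathbb R^d$.

### 5.1 Few Passes Can Miss the Only Relevant Feature

**Proposition 1 (C4).** *For every $P$-pass method there are a feature $i$ and a network whose function depends only on $x_i$, is nondecreasing, and satisfies $f(x^0)=0$ and $f(x^*)=1$, but whose explanation satisfies*
$$|R_i|\le \frac{2^P}{d}\sum_{j=1}^d|R_j|.$$

For a one-pass method on $224\times224$ color images, this share is below $0.002\%$.

### 5.2 The Exact Number of Passes

We use the axioms of Sundararajan et al. (2017):

- *Conservation:* $\sum_iR_i=f(x^*)-f(x^0)$.
- *Dummy:* $R_i=0$ if $f$ does not depend on $x_i$.
- *Linearity:* $R$ is a linear function of $f$.
- *Symmetry:* $R_i=R_j$ if exchanging $x_i$ and $x_j$ leaves $f$ unchanged.

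**Theorem 3 (C5).** *The least $P$ for which a deterministic $P$-pass method meets each requirement on all networks is as follows.*

| | Requirement | Least $P$ |
|---|---|---|
| (a) | Conservation | $2$ |
| (b) | Conservation and dummy | $\lceil\log_2d\rceil+2$ |
| (c) | Conservation, dummy and linearity | $d+1$ |
| (d) | All four axioms | $2^d$ |
| (e) | Error below $1/2$ from Integrated Gradients, where defined, for $0\le f\le1$ and $d\ge2$ | no finite $P$ |

Conservation is the defining principle of LRP. By row (b), no choice of rules makes LRP or DeepLIFT both conservative and silent on all unused features when $d\ge2$.

### 5.3 Sampling Is Optimal for Shapley Values

Consider the Shapley values of the game given by $f$ on the points $\{\alpha,\beta\}^d$.

**Proposition 2 (C6).** *Let $0<\gamma<1/8$ and $d\ge3/\gamma^2$. Suppose that a randomized $P$-pass method as in Theorem 2(b) estimates the Shapley value of the first feature within $\gamma$, with probability at least $2/3$, on every network with $0\le f\le1$. Then $P=\Omega(\gamma^{-2})$.*

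Averaging $O(\gamma^{-2})$ sampled marginal contributions attains this bound.

## 6 Conclusion

The limits of the Deep Taylor Decomposition do not come from a poor choice of root points. They follow from the layer-wise form of the computation. Whatever its rules, a propagation method can guarantee no more about the network's function than one Taylor expansion per forward pass.

Stronger guarantees must come from more forward passes, from algorithms outside Definition 2, or from assumptions about how the network is built or trained. A method may also aim to describe the implementation rather than the function, in which case it should say so. It remains open whether our counterexamples can be made polynomial in size, and which properties of trained networks exclude them.

### Broader Impact Statement

Saliency maps are sometimes offered as evidence that a model ignores a sensitive feature. Our results show that a cheap propagation method cannot provide such evidence for arbitrary implementations. This matters most when the audited party supplies the weights.

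## A Proofs

### A.1 Tame Functions Are Simple on Large Cubes

We use three standard facts (van den Dries, 1998, Chapters 3, 4, 6 and 7). They also hold with "semialgebraic" in place of "tame".

- **Choice.** A tame family of nonempty sets has a tame selection.
- **Cell decomposition.** Finitely many tame subsets of a box are unions of cells in one finite partition. Each cell is open or has lower dimension, so a tame set of positive measure contains a cube. A tame function is $C^1$ near every point outside a set with empty interior.
- **Frontier inequality.** A nonempty tame set $D$ satisfies $\dim(\overline D\setminus D)<\dim D$.

Cubes are closed and axis-parallel. Families are indexed by a real vector $\pi$ and are tame jointly in $\pi$ and the point. A cube is *large* if its side has a positive lower bound independent of $\pi$. Restricting a tame family to arbitrary subcubes and rescaling gives another tame family, so the following lemmas can be applied repeatedly.

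**Lemma 1.** *If finitely many tame families $S^j_\pi$ cover $[0,1]^N$ for every $\pi$, then for every $\pi$ some $S^j_\pi$ contains a large cube.*

*Proof.* Otherwise, choice gives a tame curve $\pi(t)$, $0<t<1$, such that no $S^j_{\pi(t)}$ contains a cube of side $t$. Decompose $(0,1)\times(0,1)^N$ into cells compatible with the sets $\{(t,x):x\in S^j_{\pi(t)}\}$. The union $D$ of the non-open cells has dimension at most $N$. By the frontier inequality, $\overline D$ does not contain $\{0\}\times(0,1)^N$. Hence $(0,t_0)\times Q$ avoids $D$ for some cube $Q$ and some $t_0>0$. This set is connected, so it lies in one open cell. Thus $Q\subset S^j_{\pi(t)}$ for one $j$ and all $t<t_0$, a contradiction. ∎

Suppose that $\varphi$ is $C^1$ near every point of a cube. We call the cube *regular* for $\varphi$ if there are a coordinate $i$ and a sign $\sigma$ such that $\sigma\partial_i\varphi\ge|\partial_j\varphi|$ on the cube for all $j$. The coordinate $i$ is then *dominant*. For $\zeta>0$, we call the cube *$\zeta$-regular* if each $\partial_j\varphi$ either vanishes on it, or has constant sign and varies by a factor of at most $1+\zeta$. Both properties pass to subcubes. Cubes that leave the domain of $\varphi$ have neither property.

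**Lemma 2.** *In a tame family $\varphi_\pi:[0,1]^N\to\mathbb R$, every member has a large regular cube. In a semialgebraic family, every member has a large $\zeta$-regular cube, for each fixed $\zeta>0$.*

*Proof.* For the first claim, cover the points near which $\varphi_\pi$ is $C^1$ by $2N$ sets, one for each pair $(i,\sigma)$. The remaining points contain no cube, so Lemma 1 applies.

For the second claim, pass to a regular cube, rescale it, and treat the partial derivatives $g$ one at a time. The graph of $g$ has empty interior and is described by boundedly many polynomials of bounded degree. The product of the nonzero ones therefore vanishes on it. This gives an identity
$$\sum_{l=0}^{D}p_l(x)\,g(x)^l=0,$$
where the polynomials $p_l$ are not all zero and have degree at most $D$, and $D$ is independent of $\pi$.

The normalized polynomials of degree at most $D$ form a compact set. Hence there is a large cube on which every nonzero $p_l$ satisfies $|p_l|\ge\theta\|p_l\|_\infty$, with $\theta>0$ independent of $\pi$. At a point of this cube where $g\ne0$, the largest term of the identity is nonzero, and another term is at least $1/D$ times as large in absolute value. So $|g|$ is within a factor $D/\theta$ of one of the constants $(\|p_l\|_\infty/\|p_{l'}\|_\infty)^{1/(l'-l)}$.

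The values of $g$ on the cube are thus covered by $\{0\}$ and boundedly many intervals $\pm[y,(1+\zeta)y]$. Apply Lemma 1 to their preimages, with the numbers $y$ as additional parameters. ∎

**Lemma 3.** *Let $B$ be a box inside a regular cube with dominant coordinate $i$. Suppose that the $i$-th side of $B$ is at least the sum of its other sides. Then every segment that crosses $B$ in direction $i$ contains a point where $\varphi$ equals its value at the center of $B$.*

*Proof.* By dominance, $\varphi$ is nondecreasing along the line from the center to one end of the segment, and nonincreasing along the line to the other end. Apply the intermediate value theorem. ∎

**Lemma 4.** *In a tame family of maps $[0,1]^N\to\mathbb R^q$ with $q<N$, every member has a fiber whose projection onto some $N-q$ coordinates contains a large cube.*

*Proof.* For $q=1$, combine Lemmas 2 and 3. For $q>1$, apply this to the first component, and use choice to select a point of its fiber over each point of the resulting $(N-1)$-cube. The other components then form a tame family on this cube, and induction applies. ∎

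The next lemma says that $q$ parameters cannot spoil more than $q$ generic locations.

**Lemma 5.** *Let $\varphi_\pi:[0,1]^N\to\mathbb R$ be a tame family with $\pi\in\mathbb R^q$ and $N\ge1$. Let $E_\delta$ be the set of tuples $(\xi^0,\dots,\xi^q)$ of points in $[0,1]^N$ for which there is a $\pi$ such that none of the cubes $\xi^t+[0,\delta]^N$ is regular for $\varphi_\pi$. Then $\bigcap_{\delta>0}E_\delta$ has measure zero. The same holds for $\zeta$-regularity and semialgebraic families.*

*Proof.* The intersection is tame. Suppose that it contains a cube $Q$. Choose the witness $\pi$ as a tame function of $\delta$ and of the tuple in $Q$. By Lemma 4, there is $\eta>0$ such that, for every $\delta$, some fiber of this function projects onto a set containing a cube of side $\eta$ once $q$ coordinates are omitted. One of the $q+1$ points has none of its coordinates omitted.

Hence, for every $\delta$, there are a single $\pi$ and a cube $Q'\subset[0,1]^N$ of side $\eta$ such that no cube $\xi+[0,\delta]^N$ with $\xi\in Q'$ is regular for $\varphi_\pi$. But Lemma 2 gives a regular cube inside $Q'$ whose side has a lower bound independent of $\pi$ and $Q'$. This is a contradiction for small $\delta$. The argument for $\zeta$-regularity is identical. ∎

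### A.2 A Lifting Theorem for Real Messages

Write $[n]=\{1,\dots,n\}$.

**Proposition 3.** *For all integers $k,n,c,T\ge1$ and all $0<\varepsilon\le1$ there is $W$ with the following property. Consider a protocol with at most $T$ messages. The lower party holds keys $a\in[0,1]^k$ and sends at most $c$ messages by tame rules. The upper party holds continuous piecewise linear functions $\psi_1,\dots,\psi_k:\mathbb R\to[1,n]$, each given by $W$ breakpoints. Say that $a$ opens $z\in[n]^k$ if $\psi_i(a_i)=z_i$ for all $i$.*

*(a) The $\psi_i$ can be chosen so that some deterministic algorithm, given any $z$, reads at most $c$ entries and outputs the transcript of a key vector that opens $z$.*

*(b) Suppose that the protocol is drawn from countably many, each with semialgebraic lower rules and Borel upper rules. Then the $\psi_i$ can be chosen, together with a distribution on the keys that open $z$ for each $z$, so that some randomized algorithm reads at most $c$ entries of $z$ and samples the transcript within total variation $\varepsilon$.*

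*Proof.* Put $q=T+2k$ and $\zeta=\varepsilon/(12c)$. Choose integers $K>4c(q+3)k/\varepsilon$ and $L\ge3c+1$ with $k(1-1/K)^L\le\varepsilon/4$.

**The functions $\psi_i$.** For $i\in[k]$ and $b\in[K]$, take offsets $o_{i,b}\in\big(\frac{2b-1}{2K+1},\frac{2b}{2K+1}\big)$. Take also
$$0<\delta<\min\Big\{\frac1{2K+1},\ \frac{\zeta}{k(2n+1)}\Big\}.$$
Both choices are specified further below.

For each $i$, build an infinite tree of intervals with nonterminal root $[0,1]$. A nonterminal node $[t,t+\ell]$ has the $K$ disjoint children $t+\ell\,[o_{i,b},o_{i,b}+\delta]$. The child with $b=1$ is terminal, and the others are not. Divide each terminal interval into $2n+1$ equal parts, and call part number $2l$ its *plateau with label $l$*.

Let $\psi_i$ equal the label on every plateau of depth at most $L$. Interpolate linearly between these plateaus and extend by constants. The number $W$ of their endpoints does not depend on the offsets or on $\delta$. We may therefore choose the offsets and $\delta$ after the protocol is given.

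**States.** A *state* consists of a partial transcript, a box $\prod_iI_i$ and a set $U\subset[k]$ of *free* coordinates. For $i\in U$, the interval $I_i$ is a nonterminal node. For $i\notin U$, the entry $z_i$ has been read and $I_i$ is a plateau with label $z_i$.

A key vector is *consistent* if it produces each lower message of the transcript from the messages before it. The state is *valid* if every point of $\prod_{i\in U}I_i$ extends to a consistent point of the box. We start with the empty transcript, $U=[k]$ and the roots. Shrinking a free interval preserves validity.

An upper message is computed from the fixed $\psi_i$ and the transcript. This reads nothing and preserves validity. If $U$ is empty, a lower message is computed from a consistent point of the box. It remains to handle lower messages when $U\neq\emptyset$.

**Most children are regular.** Fix the position of such a message and the set $U$. The transcript and the endpoints of the box form a parameter $\pi\in\mathbb R^q$, and validity is a tame condition on $\pi$. By choice, the consistent extension can be selected tamely. The next message then becomes a function of the free keys. After rescaling each free interval, we obtain a tame family $\varphi_\pi:[0,1]^U\to\mathbb R$. There are finitely many such families, and none depends on the offsets or on $\delta$.

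Call a tuple of children $(b_i)_{i\in U}$ *bad* for $\pi$ if the cube $(o_{i,b_i})_{i\in U}+[0,\delta]^U$ is not regular for $\varphi_\pi$. In part (b), use $\zeta$-regularity instead. Tuples that pairwise differ in every coordinate use disjoint sets of offsets. The sets $E_\delta$ of Lemma 5 shrink as $\delta$ decreases. So for almost all offsets and all sufficiently small $\delta$, no $\pi$ has $q+1$ bad tuples that pairwise differ in every coordinate.

Fix such offsets and such a $\delta$. For given $\pi$, take a maximal collection of bad tuples that pairwise differ in every coordinate. It has at most $q$ members, and every bad tuple agrees with one of them in some coordinate. Therefore, in every valid state,
$$\Pr\big[\text{a uniform tuple is bad or contains a terminal child}\big]\le\frac{(q+1)k}{K}<1.\tag{1}$$

**Part (a).** For each lower message, do the following.

1. By (1), move the free intervals to nonterminal children that form a regular cube. Let $i$ be its dominant coordinate.
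2. Read $z_i$. Replace $I_i$ by the plateau with label $z_i$ in its terminal child.
3. Move every other free interval down two more nonterminal nodes.

In the rescaled coordinates, side $i$ now has length $\delta^2/(2n+1)$ and the other free sides have length $\delta^3$. Lemma 3 applies. Append the value of $\varphi_\pi$ at the center of the box to the transcript, and remove $i$ from $U$. By Lemma 3, the new state is valid.

At the end, at most $c$ entries have been read, and all nodes used have depth at most $3c$. For each free $i$, choose $a_i$ in the plateau with label $z_i$ in the terminal child of $I_i$. Validity extends this choice to a consistent $a$. This vector opens $z$ and produces the transcript.

**Part (b).** Choose the offsets outside the exceptional null sets of all the protocols. Choose $\delta$ so small that (1) holds for the drawn protocol with probability at least $1-\varepsilon/4$. The algorithm draws a protocol and gives up if (1) fails for it.

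Draw the keys independently. For key $i$, walk to uniformly random children until a terminal node is reached, and then pick a uniform point of its plateau with label $z_i$. With probability at least $1-\varepsilon/4$, all walks end by depth $L$, and then $a$ opens $z$. The distribution in the statement is this one, conditioned on that event. It thus suffices to simulate the unconditioned distribution within $\varepsilon/2$.

We maintain valid states in which the consistent extension is unique. Each such state defines a random key vector: continue the free walks, pick uniform points of the plateaus labeled by $z$, and extend. Initially this is the true distribution. For each lower message, do the following.

1. Advance every free walk once. Give up if the event in (1) occurs. Otherwise let $\varphi$ be the message as a function of the unscaled free keys, and let $g_j$ be the maximum of $|\partial_j\varphi|$ on the new box. If all $g_j$ vanish, append the constant value of $\varphi$ and go to the next message.
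2. Repeatedly advance a walk with the largest value of $g_j|I_j|$, until some walk $i$ terminates. This happens almost surely.
3. Advance every other free walk twice, and give up if one of them terminates. This has probability at most $2k/K$.
4. Read $z_i$, and let $I\subset I_i$ be the plateau with this label.

Steps 1–3 only reveal parts of the walks, so their continuations remain independent and uniform. Walk $i$ had the largest value of $g_j|I_j|$ just before its last move. Hence $g_i>0$, and now $g_j|I_j|\le\delta g_i|I_i|$ for every other free $j$.

Put $\lambda=g_i|I|$, and let $a'$ denote the other free keys. Varying $a'$ changes $\varphi$ by at most $k(2n+1)\delta\lambda\le\zeta\lambda$. For fixed $a'$, the map $a_i\mapsto\varphi(a_i,a')$ is strictly monotone on $I$, with absolute slope between $g_i/(1+\zeta)$ and $g_i$. Take its image for the central $a'$ and remove a piece of length $\zeta\lambda$ from each end. The remaining interval $H$ has length at least $(1-3\zeta)\lambda$ and lies in the image for every $a'$.

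For uniform $a_i\in I$, the message has density at least $1/\lambda$ on $H$. So for every $a'$, its law is within $3\zeta$ of the uniform law on $H$. Append a uniform point of $H$ to the transcript, replace $I_i$ by $I$, and remove $i$ from $U$. The message and $a'$ determine $a_i$. Hence the new state is valid and has unique extensions.

Each lower message thus changes the joint law of transcript and keys by at most $(q+3)k/K+3\zeta$ in total variation. Over $c$ messages, the error is at most $\varepsilon/2$. ∎

### A.3 Proof of Theorem 2

We treat the $e$ entries of the explanation as final messages of the lower party. Choose $m>2d$ so large that
$$c:=P(m+d)+\kappa+e<(P+1)(m-2d),\tag{2}$$
where we take $\kappa$ to be a nonnegative integer. Choose $h$ with $1/h$ an integer and $(m+2)h\le r$. Let $V=h\mathbb Z^d\cap X$.

**Cells.** For $j=0,\dots,m-1$, a *cell of slot $j$* is a product of $d$ intervals of the form
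$$h\,[\,j+1+mt,\ j+m+mt\,],\qquad t\in\mathbb Z,$$
that meets $X$. Cells have diameter less than $mh$. Distinct cells of one slot are at distance at least $h$. Let $k$ be the total number of cells.

For $u\in V$, let $S_u$ be the set of cells that contain $u+[-h,h]^d$. Slot $j$ has such a cell unless some $u_i/h$ is congruent to $j$ or $j+1$ modulo $m$. Therefore
$$|S_u|\ge m-2d,\qquad S_u\cap S_{u'}=\emptyset\ \text{ if }\ \|u-u'\|>mh.\tag{3}$$

**Names and shares.** Index the members of $\mathcal F$ as $f_l$, with $l$ in the cyclic group $Z$ of order $|\mathcal F|$. The *name* $N_u(f)$ is the first $l$ for which $f_l=f$ at all points of $X$ within distance $2h$ of $u$. It depends only on the restriction of $f$ to these points.

A *label* is a vector in $Z^V$, and we identify the labels with $[n]$. An assignment $z=(z_C)$ of labels to the cells *encodes* $f$ if
$$\sum_{C\in S_u}z_C(u)=N_u(f)\qquad\text{for all }u\in V.\tag{4}$$

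**The lower network.** Let $\rho:X\to X$ act on each coordinate by a continuous piecewise linear map, with $\|\rho(x)-x\|\le h$. Near each $y\in Y$, let $\rho$ be constant and equal to a point of $V$. To obtain $\rho$, round to a nearest grid value on tiny intervals around the coordinates of $Y$, and keep the identity outside slightly larger intervals.

Given a key $a_C\in[0,1]$ for each cell, the layer at the cut consists of the $d$ coordinates of $x$ and the $m$ neurons
$$v_j(x)=\sum_{C\text{ of slot }j}a_C\Big[1-\frac{\operatorname{dist}(\rho(x),C)}h\Big]^+ .$$
These values are nonnegative, so the ReLU leaves them unchanged. The keys are weights of this layer. If $\rho(x)$ lies in a cell $C$ of slot $j$, then $v_j(x)=a_C$.

**The upper network.** For each cell $C$ of slot $j$, one hidden layer with $W$ neurons computes $\psi_C(v_j)$. Let $\mu_{u,l}$ be a fixed piecewise linear function of these outputs for $C\in S_u$, with values in $[0,1]$. On tuples of labels, it equals $1$ if their $u$-components sum to $l$, and $0$ otherwise. One such function is the maximum of $[1-\|\cdot-\,\omega\|]^+$ over the tuples $\omega$ with sum $l$.

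Choose $\Lambda>\max_l\max_X|f_l|$, and define
$$g_u(x)=\min\Big\{1,\Big[2-\frac{2\|\rho(x)-u\|}h\Big]^+\Big\},\qquad s_l(x)=\max_{u\in V}\min\{g_u(x),\mu_{u,l}\},$$
$$F(x)=\max_l\,\min\{f_l(x)+\Lambda,\ 2\Lambda s_l(x)\}-\Lambda.\tag{5}$$
Each $f_l$ is computed by a subnetwork that is hinge-free on $Y$. Maxima and minima are computed pairwise, using $\max(p,p')=p'+[p-p']^+$. Values are carried through layers by neurons whose biases keep them active.

**The network computes $f$.** Suppose that $a$ opens an encoding $z$ of $f$. If $g_u(x)>0$, then $\rho(x)$ lies in every cell of $S_u$. Hence $\mu_{u,l}$ is $1$ for $l=N_u(f)$ and $0$ otherwise. Also $\|x-u\|\le2h$, so $f_{N_u(f)}(x)=f(x)$. Thus $s_l(x)>0$ implies $f_l(x)=f(x)$. A grid point nearest to $\rho(x)$ has $g_u(x)=1$, so some $s_l(x)$ equals $1$. Equation (5) now gives $F(x)=f(x)$.

**The network is hinge-free on $Y$.** The breakpoints of $\rho$ avoid the coordinates of $Y$. Every neuron that depends on $x$ only through $\rho(x)$ is constant near each $y\in Y$. Since $\rho(y)\in V$, exactly one $s_l$ equals $1$ near $y$ and the others vanish. Each minimum in (5) therefore compares unequal values. Each maximum compares unequal values or two functions that vanish near $y$. So all neurons are affine near $y$.

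**Applying the lifting theorem.** The depth and the lower architecture do not depend on $W$. Definition 2 therefore gives a bound $T$ on the total number of messages that does not depend on $W$. Take $W$ from Proposition 3, where we may assume $\varepsilon\le1$. This fixes the architecture and hence the protocol of $M$ at the cut. The cut has width $m+d$, so the lower party sends at most $c$ messages. Proposition 3 provides the $\psi_C$ and an algorithm that reads at most $c$ labels.

We answer its requests on behalf of $f$. When it reads a cell $C$, call $u$ *completed* if $C$ is the last unread cell of $S_u$. For each such $u$, choose $z_C(u)$ so that (4) holds. Set the other components of $z_C$ to zero in part (a), and draw them independently and uniformly in part (b).

In part (a), these answers extend to an encoding of $f$, because every uncompleted $u$ still has an unread cell. In part (b), they are distributed as the answers from a uniformly random encoding. In both parts, Proposition 3 then supplies the required keys.

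The answers use $f$ only through the names of completed points. When $u$ is completed, inspect $f$ on the ball of radius $r$ around $u$, unless $u$ lies within $mh$ of an earlier center. Since $(m+2)h\le r$, the name $N_u(f)$ is known in either case. By (3), the sets $S_u$ of the centers are disjoint, and each consists of at least $m-2d$ cells that have been read. By (2), there are at most $P$ centers. ∎

### A.4 Proof of Theorem 1 and Corollaries 1 and 2

**Theorem 1.** For each pair $\nu=(\mathcal F,r)$, take the algorithm of Theorem 2(a). For $f\in\mathcal F$, let $u^\nu_1(f),\dots,u^\nu_P(f)\in X$ be its centers, padded with a fixed point if necessary. Order the pairs by increasing $\mathcal F$ and decreasing $r$, and fix an ultrafilter that contains all tails of this directed set. Since $X$ is compact, we can define $\tilde x_t(f)$ as the limit of $u_t^\nu(f)$ along the ultrafilter.

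Suppose that $g$ agrees with $f$ near $\tilde x_1(f),\dots,\tilde x_{t-1}(f)$. For a set of indices $\nu$ in the ultrafilter, both functions belong to $\mathcal F$ and agree on the first $t-1$ balls inspected for $f$. For these indices, $u^\nu_t(g)=u^\nu_t(f)$. Hence $\tilde x_t(g)=\tilde x_t(f)$, and we have a root strategy.

If $f_1\sim\dots\sim f_s$, the same reasoning gives one $\nu$ for which all these functions belong to $\mathcal F$ and agree on all $P$ balls. The algorithm has the same output on all of them, and Theorem 2(a) provides the networks. ∎

**Corollary 1.** By Theorem 1, any finitely many sets $G(f)$ from one equivalence class have a common point. By compactness, all sets of the class have one. Output such a point. For the last claim, let $G(f)$ consist of the explanation of $f$ alone. ∎

The remaining proofs use *steps*. A step is a function of one variable that rises linearly from $0$ to $1$ on a *transition interval* and is constant on either side. Sums, minima and maxima of steps and their complements lie in $\mathcal G$ if the transitions avoid the coordinates of $Y$.

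**Corollary 2.** Append $f(y_1),\dots,f(y_P)$ to the explanation. The upper party can compute and send these values, so this is still a $P$-pass method. Suppose that some $y_j$ is not a root point of $f$. Add to $f$ a bump, built from steps, that equals $1$ near $y_j$ and vanishes near all root points. The result is equivalent to $f$ but has a different value at $y_j$, which contradicts Theorem 1. Hence the root points of every $f$ are exactly $y_1,\dots,y_P$, and the first claim follows. For the second claim, take $Y=\{x^*\}$. ∎

### A.5 Proofs for Section 5

For Proposition 1 and Theorem 3, take $Y=\{x^0,x^*\}$. All steps $\sigma$ below have their transitions inside $(\alpha,\beta)$.

**Proposition 1.** Maintain a set of candidate features, initially $[d]$, and an open interval $J_i\subset(\alpha,\beta)$ for each candidate. The invariant is that all functions $\sigma(x_i)$, with $i$ a candidate and the transition inside $J_i$, have the same expansions at the root points so far. They therefore share the next root point $\tilde x$.

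Shrink each $J_i$ so that its closure avoids the $i$-th coordinate of $\tilde x$. Each candidate then has the constant value $0$ or $1$ near $\tilde x$. Keep the larger of the two groups. After $P$ rounds, at least $d/2^P$ candidates remain. By Theorem 1, their step functions have implementations with one common explanation $R$. Choose the remaining candidate with the smallest $|R_i|$. ∎

**Theorem 3, upper bounds.** Each evaluation of $f$ costs one pass. For (a), divide $f(x^*)-f(x^0)$ equally among the features. Let $p_i$ agree with $x^*$ in its first $i$ coordinates and with $x^0$ in the others. For (b), output zero if $f(p_0)=f(p_d)$. Otherwise bisect to find $i$ with $f(p_{i-1})\ne f(p_i)$, and give the whole difference $f(x^*)-f(x^0)$ to feature $i$. For (c), output $R_i=f(p_i)-f(p_{i-1})$. For (d), compute the Shapley values from all $2^d$ points of $\{\alpha,\beta\}^d$. All these rules are semialgebraic.

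**Theorem 3, lower bounds.**

(a) Both $x^0$ and $x^*$ are root points of every function. Otherwise a small bump at the missing point would change $f(x^*)-f(x^0)$ within one equivalence class, contradicting Theorem 1.

(b) Run the argument for Proposition 1. If two candidates remained, the dummy axiom would force their common explanation to vanish, contradicting conservation. By (a), two of the rounds use $x^0$ and $x^*$, and these rounds remove no candidate. Hence $d/2^{P-2}\le1$.

For (c) and (d), take the root points of the zero function and a step $\sigma$ whose transition avoids all their coordinates.

(c) The function $f=c_0+\sum_ic_i\sigma(x_i)$ is constant near each root point, and the axioms force $R=(c_1,\dots,c_d)$. If $P\le d$, some nonzero coefficient vector makes $f$ vanish at all root points. This $f$ is not constant, so $R\ne0$. But $f\sim0$, which contradicts Theorem 1.

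(d) If $P<2^d$, some $S\subset[d]$ differs from $\{i:\sigma(y_i)=1\}$ for every root point $y$. Put $w_A(x)=\min_{i\in A}\sigma(x_i)$ and $w_\emptyset=1$. By inclusion–exclusion,
$$f=\sum_{A\supseteq S}(-1)^{|A\setminus S|}\,w_A$$
vanishes near all root points. For $w_A$, the axioms give relevance $1/|A|$ to each feature in $A$ and zero to the others. These are its Shapley values. By linearity, the explanation of $f$ is the Shapley value of the game that equals $1$ at $S$ and $0$ elsewhere. It is nonzero, since every coalition has a nonzero coefficient in Shapley's formula. This contradicts $f\sim0$.

(e) Choose a closed interval in $(\alpha,\beta)$ that avoids the first coordinates of the root points of the zero function. Let $\tau$ be a trapezoid of height $1$ supported in this interval. Let $\sigma$ have its transition strictly inside the top of $\tau$, and put $f=\min\{\tau(x_1),1-\sigma(x_2)\}$. Then $f\sim0$. Along the segment from $x^0$ to $x^*$, the function rises by $1$ through $x_1$ and then falls by $1$ through $x_2$. Its Integrated Gradients are therefore $(1,-1,0,\dots,0)$. No explanation is at distance less than $1/2$ from both this vector and zero. ∎

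**Proposition 2.** Take $Y=\emptyset$. At each point of $\{\alpha,\beta\}^d$ with first coordinate $\beta$, place a bump of radius $(\beta-\alpha)/4$ and height $0$ or $1$. Let $\mathcal F$ be the resulting finite family. A ball of radius $r<(\beta-\alpha)/4$ meets at most one bump. Theorem 2(b) with $\varepsilon=1/24$ gives an algorithm that reads at most $P$ heights and has error at most $\gamma$ with probability at least $5/8$.

Draw the heights as independent coins with a common mean $\theta\in\{\frac12-2\gamma,\frac12+2\gamma\}$. The first Shapley value is a weighted average of the heights with weights at most $1/d$, so its variance is at most $1/(4d)$. By Chebyshev's inequality, it differs from $\theta$ by less than $\gamma$ with probability at least $11/12$. The algorithm therefore identifies $\theta$ with probability at least $13/24$ from $P$ coin flips. The relative entropy between the two laws of $P$ flips is $O(P\gamma^2)$, so Pinsker's inequality gives $P=\Omega(\gamma^{-2})$. ∎
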